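# Ranking Items from Repeated Ratings: The Benefit of Noisy Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users rate items by comparing a latent score with a private threshold, a near-perfect ranking of $n$ items takes $\Omega(n^2)$ queries. We ask whether noise in the ratings can lower this cost, and by how much. We optimize over all noise laws, and let a user rate the same item up to $r$ times. We prove that the optimal number of queries is $\Theta(n^2/\sqrt r+n^{4/3})$, and we determine it up to constants for every target Spearman error between $1$ and $n^{1-\varepsilon}$. Without repetition, no noise law gains more than a constant factor. With repetition, the exponent falls to $4/3$ and no further. We also treat arbitrary scores with consecutive gaps $\Delta_k$. Under every noise law, exact ranking needs $\Omega\big((\sum_k\Delta_k^{-2})^{1/3}\big)$ queries, and a single fixed law attains this bound on all instances, up to logarithmic factors.

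## 1 Introduction

Platforms often have to build a fine ranking out of binary ratings. Villemaud, Sankagiri and Grossglauser (2025) isolated one reason why this is expensive. In their model, a user likes an item exactly when its score exceeds her unknown threshold, so she can order two items only if her threshold separates them. The closest two of $n$ random scores are about $n^{-2}$ apart, and a near-perfect ranking therefore takes $\Omega(n^2)$ queries.

Their ratings are noiseless. They suggest that noise would probably make the problem harder, and that their lower bounds should persist in some form. Real users do change their answers when asked again (Amatriain et al., 2009). This leads to our question: *among all the ways in which users could be noisy, which one makes ranking cheapest, and how cheap does it become?*

A noisy user whose threshold is merely near two items likes the better one slightly more often, and repeated queries reveal the difference. More noise makes such users easier to find and slower to learn from. We solve this tradeoff over all noise laws.

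Theorem 1 gives the optimal number of queries for random scores, up to constants, in terms of the target error and the number of repetitions allowed. The quadratic bound survives every noise law when ratings cannot be repeated. When they can be repeated freely, the correct order is $n^{4/3}$. Theorem 2 identifies the cost of every individual instance up to logarithmic factors, and shows that the noise need not be tuned to the instance or to $n$. Corollary 3 shows that Gaussian or logistic noise of the right scale also reaches the exponent $4/3$.

**Structure of the paper.** Section 2 defines the model. Section 3 states the results and derives the lower bounds. Section 4 presents the algorithms, and Section 5 discusses related work. The remaining proofs are in the appendix.

## 2 Model and Problem

### 2.1 Model and Definitions

Item $i\in[n]$ has a score $X_i$, and user $u\in\mathbb N$ has a threshold $Y_u$. These are independent and unobserved. Their densities $f_X$ and $f_Y$ on $[0,1]$ take values in $[1/\kappa,\kappa]$. The *gap* of a pair of items is the distance between their scores.

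**Definition 1 (Response curve).** A response curve is a nondecreasing function $G:\mathbb R\to[0,1]$. Given the scores and thresholds, each query $(u,i)$ independently returns $1$ with probability $G(X_i-Y_u)$, and $0$ otherwise.

The step curve $G(x)=\mathbf 1(x>0)$ is the noiseless model. The definition also covers additive noise of any distribution, and random flips.

An algorithm knows $G$, chooses its queries adaptively, and may make the same query at most $r\in\{1,2,\dots,\infty\}$ times. Our algorithms never return to an earlier user. Our lower bounds allow this, and their proofs also apply if each user has her own curve, fixed in advance.

The error of an output $\hat\pi$ is its Spearman footrule distance $\mathrm{SF}=\sum_i|\hat\pi(i)-\pi^*(i)|$ from the true ranking $\pi^*$. It is at least the number of misordered pairs (Diaconis and Graham, 1977). We use it in place of the maximum footrule of Villemaud et al., because noisy ratings need not certify any partial order.

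**Definition 2 (Optimal cost).** $Q^*(n,F,r)$ is the infimum of the expected number of queries, over all response curves and all algorithms with repetition limit $r$ and $\mathbb E[\mathrm{SF}]\le F$.

**Definition 3 (Exact ranking).** An algorithm is *$\beta$-correct* if, for every fixed vector $x$ of distinct scores in $[0,1]$, it outputs $\pi^*$ with probability at least $1-\beta$. If $\Delta_1,\dots,\Delta_{n-1}$ are the gaps between consecutive scores, we set
$$H=H(x)=\Big(\sum_k\Delta_k^{-2}\Big)^{1/3}.$$

The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\kappa$ and on the parameter $\varepsilon$ of Theorem 1.

### 2.2 The Cost of Ordering Two Items

Take two items with gap $\Delta$. Under the step curve, exchanging them changes nothing unless a queried user has her threshold between them. A $\beta$-correct algorithm therefore queries at least $(1-2\beta)/(\kappa\Delta)$ users in expectation. For random scores and $\beta<1/2$, this has infinite mean, as in Lemma 1 of Villemaud et al.

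The following heuristic explains what noise changes. With noise of scale $\sigma>\Delta$, about one user in $1/\sigma$ hesitates on both items, and a few inconsistent answers identify her. Her two rating probabilities differ by about $\Delta/\sigma$, so she orders the items after $(\sigma/\Delta)^2$ queries. At $\sigma=\Delta^{2/3}$, the total cost is about $\Delta^{-2/3}$. For $\Delta=n^{-2}$, this is $n^{4/3}$.

## 3 Optimal Number of Queries

### 3.1 Main Theorems

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. For all large $n$, all $1\le F\le n^{1-\varepsilon}$ and all $1\le r\le\infty$,*
$$Q^*(n,F,r)\asymp\frac{n^2L}{F\sqrt r}+\Big(\frac{n^4L^2}{F}\Big)^{1/3},\qquad L=\log(2+F).$$

**Theorem 2.** *Let $n\ge2$, $r=\infty$ and $0<\beta\le1/4$.*

*(i) For every response curve, every $\beta$-correct algorithm and every $x$, the expected numbers $m$ of queried users and $Q$ of queries satisfy $m^2Q\gtrsim H^3$. In particular, $Q\gtrsim H$.*

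*(ii) Let $G_*(0)=1/2$ and*
$$G_*(z)=\frac12+\frac{\operatorname{sign}(z)}{2\log(e/|z|)}\qquad(0<|z|\le1).$$
*Under $G_*$, there is a $\beta$-correct algorithm with $Q\lesssim H\log^7(H/\beta)$ for every $x$. On random scores, its expected cost is $O(n^{4/3}\log^7(n/\beta))$.*

**Corollary 3.** *Let $G(z)=G_0(z/\sigma)$, where $G_0$ is the standard Gaussian or logistic distribution function and $n^{-2}\le\sigma\le n^{-1}$. For $r=\infty$ and large $n$, random scores can be ranked exactly with probability $0.99$ using $O\big((1/\sigma+n^4\sigma^2)\log^3n\big)$ queries.*

**Interpretation of the theorems.** Allowing $r$ repetitions divides the cost by $\sqrt r$, even though every repetition is counted as a query. The gain stops when the repetitions themselves dominate the cost. For $r=1$, our upper bound uses the step curve, so noiseless users are then optimal up to a constant. Theorem 2 also makes the infinite expectation of Section 2.2 finite.

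**Influence of the noise law.** The curve that attains Theorem 1 depends on $n$, $F$ and $r$, and Gaussian noise reaches the exponent $4/3$ at $\sigma=n^{-4/3}$. The curve $G_*$ needs no tuning. It puts mass about $k^{-2}$ on noise of size $2^{-k}$, so every scale is available at a logarithmic price.

### 3.2 Proof of the Lower Bounds

Let $\varphi=\arcsin\sqrt G$. For a pair $p$ of items with scores $a<b$, define the *sensitivity* of a user with threshold $y$ as
$$h_p(y)=\varphi(b-y)-\varphi(a-y).$$
Since $\varphi$ is nondecreasing with values in $[0,\pi/2]$,
$$\int_{\mathbb R} h_p(y)\,dy\le\frac\pi2(b-a).\tag{1}$$
Thus the total sensitivity obeys the same bound under every noise law.

The next two lemmas concern a fixed score vector, and are proved in Appendix A. We say that $u$ *rates $p$* if she is asked about at least one of its items.

**Lemma 1.** *Let $\mathrm{TV}_p$ be the total variation distance between the laws of the output before and after exchanging the two scores of $p$. For every integer $\rho\ge0$,*
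$$\mathrm{TV}_p\le \mathbb P(\text{some user rates an item of }p\text{ more than }\rho\text{ times})+2\sqrt\rho\sum_u\mathbb E\big[h_p(Y_u)\mathbf 1(u\text{ rates }p)\big].$$

The second lemma says that no noise law avoids the logarithmic cost of finding the pair to which a user is sensitive.

**Lemma 2.** *Let $M\ge4$. Let $\mathcal P$ be a family of disjoint pairs with gaps at most $\delta$, whose lower scores lie in distinct cells $[k/M,(k+1)/M)$. An algorithm making $Q$ queries in expectation satisfies*
$$\sum_u\sum_{p\in\mathcal P}\mathbb E\big[h_p(Y_u)\mathbf 1(u\text{ rates }p)\big]\lesssim\frac{\delta MQ}{\log M}.$$

*Proof of Theorem 2(i).* Assume $Q<\infty$. Let $p$ be the $k$-th consecutive pair, and let $\tau_k$ be the expected number of queries on its items. Correctness gives $\mathrm{TV}_p\ge1/2$, so Lemma 1 with $\rho=0$ gives $\tau_k\ge1/2$.

Now take $\rho=\lceil4\tau_k\rceil\le6\tau_k$. The first term in Lemma 1 is at most $1/4$, by Markov's inequality. The event that $u$ is queried at all is independent of $Y_u$, so (1) gives
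$$\tfrac14\le\pi\kappa\, m\Delta_k\sqrt{6\tau_k}.$$
Hence $m^2\tau_k\gtrsim\Delta_k^{-2}$. Sum over $k$, and use $\sum_k\tau_k\le2Q$ and $m\le Q$. ∎

*Proof of the lower bound in Theorem 1.* Consider an algorithm with $\mathbb E[\mathrm{SF}]\le F$ and expected cost $Q<\infty$. Let $M=\lceil C_1F\rceil$ and $\delta=M/n^2$, with $C_1\ge4$ chosen below. For large $n$ we have $M\le n$, so $\delta\le1/M$.

Let $Z$ count the pairs in a given cell with gap at most $\delta$. Then $\mathbb E Z\asymp n^2\delta/M=1$, and
$$\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2+Cn^3\delta^2/M\lesssim1.$$
So $\mathbb P(Z>0)\ge c_1$, with $c_1>0$ independent of $C_1$. Form $\mathcal P$ by taking one such pair from each cell that has one, by a rule that depends only on the unlabelled set of scores. Then $\mathbb E|\mathcal P|\ge c_1M$.

Given this set, the labels are uniformly random. Exchanging the labels of $p$ preserves their law and reverses the correct order of these two items. The conditional probability of misordering $p$ is therefore at least the conditional mean of $(1-\mathrm{TV}_p)/2$. Summing over $\mathcal P$ and applying both lemmas gives, for $\rho\ge1$,
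$$2F\ge c_1M-\frac Q\rho\,\mathbf 1(\rho<r)-C\sqrt\rho\,\frac{\delta MQ}{\log M}.$$
Take $C_1=4/c_1$ and $\rho=\min\{r,\,1+\lfloor4Q/(c_1M)\rfloor\}$. We obtain
$$\sqrt\rho\,Q\gtrsim\frac{\log M}\delta\asymp\frac{n^2L}F.$$
Since $\rho\le r$, this gives the first term of the theorem. It also rules out $Q\le F$ for large $n$. Hence $\rho\lesssim Q/F$ and $Q^{3/2}\gtrsim n^2L/\sqrt F$, which gives the second term. ∎

## 4 Upper Bounds on the Number of Queries

Call an order $\pi$ *$t$-accurate* if $\pi(i)<\pi(j)$ implies $X_i\le X_j+t$.

Both algorithms use a bisection routine, `SEARCH`. It takes a list of $K$ objects with binary answers, preceded by a sentinel with answer $0$ and followed by one with answer $1$. It finds two adjacent positions with answers $0,1$ after at most $\lceil\log_2(K+1)\rceil$ probes. The answers need not be monotone.

### 4.1 Random Scores

We first obtain a coarse order, by a variant of the threshold binary search of Villemaud et al.

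**Lemma 3.** *Let $n^{-3}\le w\le1/n$. Suppose that answers are $1$ when $X_i-Y_u>w$, are $0$ when $X_i-Y_u<-w$, and are arbitrary otherwise. With probability at least $1-n^{-10}$, one can find a $7w$-accurate order with $O(w^{-1}\log^2n)$ queries, none of them repeated.*

The remaining ambiguous pairs are settled over a sequence of scales. Let $\delta=F/n^2$, and let $C_0$ be a large constant. Let $S$ be the largest power of two such that
$$S^5\le\min\{r/C_0,\ (n^2L/F^2)^{2/3}\}.$$
Set $\sigma=S^{5/2}\delta$. We use the heavy-tailed curve defined by $G(-z)=1-G(z)$ and
$$G(z)=1-\tfrac12(1+z/\sigma)^{-1/2}\quad(0\le z<S\sigma),\qquad G(z)=1\quad(z\ge S\sigma).\tag2$$
If $r<C_0$, we instead take $S=1$, $\sigma=\delta$ and the step curve, and we simulate repetitions by remembering answers.

Let $w=n^{-1-\varepsilon/20}$, and let $s_0$ be the least power of two with $s_0\sigma\ge1/n$. For each power of two $1\le s\le s_0$, put
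$$\bar s=\min(s,S),\qquad B_s=\lceil\sqrt{\bar s}\rceil,\qquad\eta_s=\frac{\bar s^2}{42S^{5/2}},\qquad N_s=\Big\lceil\frac{10\log(2\bar s)}{\eta_s^2}\Big\rceil.$$
The constants $k_0$ and $A$ below are fixed in Appendix B.

**Algorithm 1 (`SCREEN-AND-TEST`).**

1. Compute an order $\pi$ by Lemma 3.
2. Mark as *active* the pairs whose positions $k<k'$ in $\pi$ differ by less than $k_0$. Group them into *classes* by the value of $(k'-k,\ k\bmod2k_0)$.
3. For each class and each $s=s_0,s_0/2,\dots,1$, run $A$ rounds. A round lists the active pairs of the class in the order $\pi$, and takes $\lceil1/(s\sigma)\rceil$ new users. For each user:
   - `SEARCH` the list, using one rating of the first item of each probed pair.
   - `SCREEN` each of the at most two pairs found, unless it was already tested in this round. Collect three batches, each with $B_s$ ratings of both items. The pair passes if every batch contains both a $0$ and a $1$.
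   - `TEST` each pair that passes, with $N_s$ new ratings of both items. If the two averages differ by at least $\eta_s$, record their order as a *verdict*. The pair then becomes inactive at the end of the round.
4. Orient every pair of items by its verdict, or by $\pi$ if it has none. Sort the items by their number of wins.

**Idea of proof.** Scale $s$ uses users whose thresholds are within about $s\sigma$ of a pair. The heavy tail makes these users informative enough to remove the easy pairs early, so that only $O(Fs^{7/2})$ pairs remain. The costs of searching and testing then sum geometrically over the scales, to $O(L/\sigma+FS^5)$. Appendix B gives the proof.

### 4.2 Arbitrary Scores

Let $0<t\le1$. We say that $G$ is *$(t,\lambda)$-steep* if it is continuous on $D=[-8t,8t]\cap[-1,1]$, and
$$G(z')-G(z)\ge\frac{z'-z}{\lambda t}\qquad\text{for }z<z'\text{ in }D.$$
For such a curve, we can *estimate* $X_i-Y_u$ by averaging ratings, projecting the average onto $G(D)$, and inverting $G$. Given a confidence parameter $\Gamma\ge1$ and $\gamma\le1$, we use $O(\lambda^2\Gamma/\gamma^2)$ ratings. By Hoeffding's inequality, this gives the projection of $X_i-Y_u$ onto $D$ to accuracy $\gamma t$, except with probability $e^{-C\Gamma}$.

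**Algorithm 2 (`ZOOM`$(\pi,t,J,\Gamma)$).** Take $\lceil C\Gamma/t\rceil$ new users. For each of them:

1. Run `SEARCH` twice on $\pi$, using estimates $\hat z$ of accuracy $t$. The first search uses the answers $\mathbf 1(\hat z\ge-4t)$ and ends at positions $k,k+1$. The second uses $\mathbf 1(\hat z>4t)$ and ends at $k',k'+1$. The user's *window* consists of positions $k+1,\dots,k'$.
2. For $j=3,\dots,J$, estimate all remaining items of the window to accuracy $2^{-j}t$. Record the order of any two whose estimates differ by more than $2^{1-j}t$. Then *retire* each item whose estimate is that far from all the other estimates of this level.

Order by $\pi$ the pairs that share no window. Output any linear extension of all these relations, or any order if there is none.

**Lemma 4.** *Let $G$ be $(t,\lambda)$-steep, let $\pi$ be $t$-accurate, and let $J\ge3$ and $\Gamma\ge\log(nJ/t)$. With probability at least $1-e^{-3\Gamma}$, the following hold.*

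*(a) The output is $(t/2)$-accurate.*

*(b) If every item retires in every window containing it, the output is exact. This happens whenever $2^{2-J}t<\min_k\Delta_k$.*

*(c) The cost is $O\big(\lambda^2\Gamma^2(\Gamma/t+n+t^2H^3)\big)$. The term $t^2H^3$ can be omitted if $J=3$.*

**Interpretation.** The curve $G_*$ is steep at every scale, with $\lambda\lesssim\log^2(e/t)$. We can therefore halve $t$ until $1/t$ and $t^2H^3$ balance, which happens at $t=1/H$. Appendix C does this without knowing $H$.

## 5 Discussion and Related Work

The closest work is Villemaud et al. (2025), which introduced the threshold model. For noiseless ratings, they show that error $F$ takes order $n^2/F$ users, and they sketch an upper bound of $O((n^2/F)\log n)$ queries.

That noise can reduce quantization error is the classical principle of dithering (Roberts, 1962). Medo and Wakeling (2010) observed it in simulated rating systems with a common rounding rule. Here the thresholds are already diverse, and the gain comes from repeating queries to users who must first be found. To our knowledge, neither the size of this gain nor its limit over all noise laws was known.

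Garg and Johari (2019) optimize a response curve shared by the whole population. Shan, Sun and Wang (2026) let the designer choose a curve for each rating, and prove that step functions are then optimal. They also observe numerically that smooth curves do better when a curve is reused. Neither model has hidden user thresholds. Aiyer and Shao (2026) study repeated comparisons for a different purpose, namely identifying the average preference of users who disagree.

Saad, Verzelen and Carpentier (2023) actively rank experts from their performance on many tasks, and also balance exploring tasks against repeating them. With users as tasks, their complexity measure becomes
$$\sum_k\Big(\mathbb E\big[(G(x_{(k+1)}-Y)-G(x_{(k)}-Y))^2\big]\Big)^{-1}\ \ge\ \sum_k\frac1{\kappa\Delta_k}\ \ge\ \frac{(n-1)^2}{\kappa}$$
for every $G$. Their tasks have no further structure. We go below $n^2$ because an informative user can be recognized with far fewer queries than are needed to use her.

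Several of our tools are standard. Bisection with unknown monotone probabilities was studied by Karp and Kleinberg (2007). Step 2 of `ZOOM` is successive elimination (Even-Dar et al., 2006). Sorting by wins follows Coppersmith et al. (2006), and the proof of Lemma 2 uses the idea of Koksma's inequality.

**Main takeaways.** The quadratic cost of ratings comes from getting only one independent answer per user and item. Noise and repetition together remove it, and neither does so alone. Noiseless comparisons, at $O(n\log n)$ queries, remain polynomially cheaper for near-perfect ranking under every noise law.

**Limitations.** Our algorithms know $G$ and need repeated answers to be conditionally independent. The full gain requires many repetitions, which is more plausible for automated raters than for people. Theorem 1 does not cover $F>n^{1-\varepsilon}$, and we do not determine the logarithmic factor in Theorem 2.

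## Appendix A. Lemmas for the Lower Bounds

We generate in advance a sequence of answers for each $(u,i)$. The algorithm reads each sequence in order.

*Proof of Lemma 1.* Couple the runs on the original and exchanged scores. They share the thresholds, the internal randomness, and the sequences of all items outside $p$.

Condition on the thresholds. The *block* of user $u$ consists of her first $\rho$ answers on each of the two items. The Bernoulli laws with parameters $\sin^2\theta$ and $\sin^2\theta'$ have Hellinger affinity $\cos(\theta-\theta')$. So the two laws of her block have affinity $\cos^{2\rho}h$, where $h=h_p(Y_u)$. Their total variation distance is at most
$$\sqrt{1-\cos^{4\rho}h}\le\sqrt{2\rho}\,h.$$
Couple the blocks maximally, independently over users.

The runs agree unless the original run reads beyond a block, or asks about $p$ a user whose two blocks differ. Whether $u$ rates $p$ is determined without reading her answers on $p$. Given the thresholds, this event is therefore independent of whether her blocks differ. A union bound finishes the proof. ∎

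*Proof of Lemma 2.* Fix $u$, and condition on everything except $Y_u$ and her answers. Her interaction with the algorithm is now a fixed binary decision tree. Let $T$ be her number of queries. An empty tree contributes nothing, so assume $T\ge1$. It suffices to bound her contribution by $C\delta M\,\mathbb E[T]/\log M$.

Let $d=\lfloor\frac12\log_2M\rfloor$. The first $d$ levels of the tree have fewer than $\sqrt M$ nodes. By (1), the pairs that appear there contribute $O(\delta\sqrt M)$.

Any other pair is rated only if $T>d$. Define $\psi(y)=\mathbb P(T>d\mid Y_u=y)$ on $[0,1]$, and $\psi=0$ elsewhere. Let $x_v$ be the score queried at node $v$. Coupling the answers at the nodes of the first $d$ levels gives, for $y,y'\in[0,1]$,
$$|\psi(y)-\psi(y')|\le\sum_v|G(x_v-y)-G(x_v-y')|.$$
Since $G$ is monotone, $\psi$ has total variation at most $\sqrt M+2$ on $\mathbb R$.

Let $a_p$ be the lower score of $p$. For every shift $\theta$, the points $a_p+\theta$ lie in disjoint intervals of length $1/M$. On each interval, $\psi$ is at most its average plus its variation there. Hence
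$$\sum_p\psi(a_p+\theta)\le M\int\psi+\sqrt M+2.$$
Let $\mu$ be the Stieltjes measure of $\varphi$, whose mass is at most $\pi/2$. We have $h_p(y)\le\mu([a_p-y,a_p+\delta-y])$, so Fubini's theorem gives
$$\sum_p\int\psi h_p\le\int\mu(dz)\int_0^\delta\sum_p\psi(a_p+s-z)\,ds\lesssim\delta\Big(M\int\psi+\sqrt M\Big).$$
The other pairs contribute at most $\kappa$ times this quantity. Finally, $\int\psi\le\kappa\,\mathbb E[T]/d$ and $\sqrt M\lesssim M\,\mathbb E[T]/\log M$. ∎

## Appendix B. Analysis of `SCREEN-AND-TEST`

### B.1 Proof of Lemma 3

Maintain a sequence of nonempty bins, starting from a single bin. For each of $\lceil Cw^{-1}\log n\rceil$ users, `SEARCH` the bins using one item per probed bin. Ask for all ratings in the at most two bins found, reusing known answers. Split each of these bins by rating, with the zeros first.

If $i$ is in an earlier bin than $j$, some user rated them $0$ and $1$ respectively. Thus $X_i\le X_j+2w$.

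Suppose that, when user $u$ arrives, one bin contains items $i,j$ with $X_i<Y_u-3w$ and $X_j>Y_u+3w$. By the previous inequality, all earlier bins answer $0$ and all later bins answer $1$. The search therefore finds this bin, and $i$ and $j$ are separated.

Chernoff bounds and a union bound over grids give two facts, jointly with probability at least $1-n^{-10}$:

- For every $u$ in our range, the first $u$ thresholds meet every subinterval of $[0,1]$ of length $C\log n/u$.
- Every interval of length $z$ contains $O(nz+\log n)$ scores.

After $u$ users, every bin thus has diameter at most $6w+C\log n/u$. The next user costs $O(\log n+n\log n/u)$ queries, and the total is $O(w^{-1}\log^2n)$. The final diameters are at most $7w$, so any order compatible with the bins is $7w$-accurate. ∎

### B.2 Parameters and Separation

We allow $1/n\le F\le n^{1-\varepsilon}$. We will prove that the expected error is $O(F)$ and the expected cost is $O(\Lambda)$, where $\Lambda=L/\sigma$. By the choice of $S$, $\Lambda$ has the order stated in Theorem 1. Running the algorithm with $F/C$ in place of $F$ then proves the theorem.

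From $S^{15/2}\le n^2L/F^2$ we get, for large $n$,
$$\Lambda\ge FS^5,\qquad\Lambda\gtrsim nS^{5/4},\qquad\Lambda\gtrsim n^{1+\varepsilon/3},\qquad S\sigma\le\frac{L^{7/15}}n\Big(\frac Fn\Big)^{1/15}\le w.\tag3$$
In particular, Lemma 3 applies and costs $O(\Lambda)$.

The probability that some interval of length $16w$ contains more than $k_0$ scores is at most $n(16\kappa nw)^{k_0}$. We fix $k_0=O(1/\varepsilon)$ so that this is at most $n^{-10}$. Let $\mathcal E$ be the event that there is no such interval and that step 1 succeeds. The algorithm always makes $O(n^5)$ queries and has error at most $n^2$, so the complement of $\mathcal E$ is negligible. All expectations below are restricted to $\mathcal E$.

On $\mathcal E$,
$$\pi(j)-\pi(i)\ge k_0\quad\Longrightarrow\quad X_j>X_i+2w.$$
Otherwise, all items from position $\pi(i)$ to position $\pi(j)$ would lie in $[X_i-7w,X_i+9w]$. So $\pi$ is correct on every pair that is not initially active. Moreover, within a class, both scores of a later pair exceed both scores of an earlier pair by more than $2w$. There are at most $2k_0^2$ classes, so it suffices to analyze one.

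A user rates an item at most $1+3B_s+N_s\le C_0S^5$ times, for an absolute constant $C_0$. The repetition limit is therefore respected.

### B.3 One Round

Define $g_s=\min(\delta s^{7/2},s\sigma)$. The first expression is the minimum for $s\le S$, and the second for $s\ge S$.

**Lemma 5.** *Condition on the scores and on the history before a round at scale $s$, with $\mathcal E$ holding. Each test gives a wrong verdict with probability at most $(2\bar s)^{-5}$. Each active pair with gap $g\ge g_s$ receives a verdict with probability at least a constant $c_0>0$.*

*Proof.* By Hoeffding's inequality, the difference of the two averages deviates by $\eta_s$ or more in a given direction with probability at most $e^{-N_s\eta_s^2/2}\le(2\bar s)^{-5}$. Since $G$ is monotone, this proves the first claim.

Let the pair have scores $a<b$. Let $\alpha(y)$ be the probability that it passes a screen by a user with threshold $y$. This vanishes outside $[a-w,b+w]$. For $y$ inside that interval, all earlier pairs answer $0$ and all later pairs answer $1$, so the search finds our pair. Hence, until the pair is tested, each new user has her threshold in $dy$ and triggers its test with probability $\alpha(y)f_Y(y)\,dy$.

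If $y$ is at distance $v\sigma$ from $[a,b]$, a batch is nonconstant with probability at most $B_sv^{-1/2}$. For any gap $g$, it follows that
$$\int\alpha\le g+2\sigma\int_0^\infty\min(1,B_s^3v^{-3/2})\,dv\le g+24\bar s\sigma.\tag4$$

For $g\ge g_s$, we now find an interval $I\subseteq[0,1]$ with $|I|\ge\max(g,s\sigma)$ on which
$$\alpha(y)\ge5^{-3}\qquad\text{and}\qquad G(b-y)-G(a-y)\ge2\eta_s.$$

*Case $g\ge\bar s\sigma$.* Together with $g\ge g_s$, this gives $g\ge s\sigma$. Take $I=(a,b)$. Here $G(a-y)\le1/2\le G(b-y)$, so a batch is nonconstant with probability at least $1/4$. One of the two scores is at least $\sigma/2$ away from $y$. The two probabilities thus differ by at least $G(\sigma/2)-1/2\ge1/12\ge2\eta_s$. This is the only case when $S=1$, and it also covers the step curve.

*Case $g<\bar s\sigma$.* Then $s<S$, so $2s\le S$. Take $I=[a-s\sigma,a+s\sigma]\cap[0,1]$. For $y\in I$, both $a-y$ and $b-y$ lie in $(-2s\sigma,2s\sigma)$. On this interval, (2) gives
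$$\min(G,1-G)\ge\frac1{4\sqrt s},\qquad G'\ge\frac{s^{-3/2}}{21\sigma}.$$
A batch is constant with probability at most $(1-1/(4\sqrt s))^{B_s}\le e^{-1/4}<4/5$. The two probabilities differ by at least $\delta s^2/(21\sigma)=2\eta_s$.

In both cases, each user triggers the test with probability $\gtrsim s\sigma$. The pair is therefore tested during the round with probability bounded below. Given that it is tested, the tester's threshold has density proportional to $\alpha f_Y$. By (4), this threshold lies in $I$ with probability bounded below. The test then gives a verdict with probability at least $31/32$. ∎

### B.4 Proof of the Upper Bound in Theorem 1

Choose $A$ with $(1-c_0)^A\le1/32$. Let $K_s$ be the expected number of active pairs at the start of scale $s$. The expected number of pairs with gap below $g_s$ is at most $\kappa n^2g_s$. By Lemma 5, at most $K_s/32+\kappa n^2g_s$ pairs survive scale $s$ in expectation.

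We have $K_{s_0}\le n\le n^2g_{s_0}$ and $g_s\le16g_{s/2}$. Induction gives
$$K_s\lesssim n^2g_s\le Fs^{7/2}.$$
In particular, $O(F)$ pairs remain active at the end, in expectation. All sums below run over powers of two between $1$ and $s_0$.

**Queries.** By Jensen's inequality, the expected cost of searching and screening is at most a constant times
$$\sum_s\frac{\log(2+K_s)+\sqrt s}{s\sigma}\lesssim\frac L\sigma=\Lambda.$$
A pair is tested at most once per round. By (3), the expected cost of testing is at most
$$2A\sum_sK_sN_s\lesssim FS^5\sum_{s\le S}\frac{\log(2s)}{\sqrt s}+S\log(2S)\sum_{s>S}n^2s\sigma\lesssim FS^5+nS\log(2S)\lesssim\Lambda.$$

**Wrong verdicts.** The scales $s\le S$ produce at most $A\sum_{s\le S}K_s(2s)^{-5}\lesssim F$ wrong verdicts in expectation.

A wrong verdict requires the same user to rate the lower item $1$ and the upper item $0$. This forces $g<2S\sigma$, and there are $O(n^2S\sigma)=O(FS^{7/2})$ such pairs in expectation. By (4), each is tested in a given round at scale $s>S$ with probability $O(S/s)$. These scales therefore contribute at most a constant times
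$$FS^{7/2}\cdot S^{-5}\sum_{s>S}\frac Ss\le F.$$

**Final order.** The number $W$ of wrongly oriented pairs in step 4 thus has mean $O(F)$. Let $v_i$ be one plus the number of wins of item $i$. Then $\sum_i|v_i-\pi^*(i)|\le2W$. Sorting by $v_i$ minimizes $\sum_i|v_i-\hat\pi(i)|$ over permutations $\hat\pi$. The triangle inequality gives $\mathrm{SF}\le4W$. ∎

## Appendix C. Analysis of `ZOOM`

*Proof of Lemma 4.* The algorithm computes $O(\Gamma nJ/t)$ estimates. With suitable constants, Chernoff bounds and a union bound give the following with probability at least $1-e^{-3\Gamma}$:

- Every estimate has its stated accuracy.
- Every score has at least one threshold within distance $t$, and $O(\Gamma)$ thresholds within distance $6t$.

Assume both. For a user with threshold $Y$, the item in position $k$ has $X-Y<-3t$, and the item in position $k+1$ has $X-Y\ge-5t$. Since $\pi$ is $t$-accurate, all positions up to $k$ have $X-Y<-2t$, and all later positions have $X-Y\ge-6t$. The corresponding claim is vacuous when a position is a sentinel. The second search is symmetric. So the window contains every item within $2t$ of $Y$, and only items within $6t$.

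It follows that each item is in $O(\Gamma)$ windows, and that the projection onto $D$ has no effect inside a window. Two items with gap at most $t$ share a window, so $\pi$ is correct on the pairs that share none. All recorded relations are correct as well.

Level $j=3$ orders every pair in a window whose gap exceeds $t/2$. This proves (a).

When the first of two items retires, their order is recorded. An item at distance $g$ from its nearest neighbor has retired by the first level with $2^{2-j}t<g$. This proves (b).

Such an item costs $O(\lambda^2\Gamma(1+t^2/g^2))$ queries per window, or $O(\lambda^2\Gamma)$ if $J=3$. The sum of $g^{-2}$ over the items is at most $2H^3$. The searches cost $O((\Gamma/t)\,\lambda^2\Gamma\log n)$ in total, and $\log n\le\Gamma$. This proves (c). ∎

*Proof of Theorem 2(ii).* We have $G_*'(z)=1/(2|z|\log^2(e/|z|))$. Hence $G_*$ is $(t,\lambda)$-steep for every $t\le1$, with $\lambda\lesssim\log^2(e/t)$.

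Make independent attempts, numbered $K=\lceil\log_2n\rceil,\lceil\log_2n\rceil+1,\dots$. Put $\Gamma_K=\log(n2^K(K+3)/\beta)$. Attempt $K$ starts from an arbitrary order, which is $1$-accurate. It runs `ZOOM` successively for $t=1,1/2,\dots,2^{-K}$. It uses $J=3$, except in the last call, where $J=K+3$.

Abandon the attempt if its cost would exceed $C2^K\Gamma_K^7$. Accept its output if all items retire in all windows of the last call.

The conclusions of Lemma 4 hold throughout attempt $K$, except with probability $(K+1)e^{-3\Gamma_K}\le\beta4^{-K}$. When they hold, an accepted output is exact. So a wrong ranking is output with probability at most $\beta$.

Suppose that they hold and that $2^K\ge H$. Then $\min_k\Delta_k\ge H^{-3/2}>2^{-2K-1}$, so all items retire in the last call. The cost is at most a constant times
$$\Gamma_K^6\big(\Gamma_K2^K+(K+1)n+4^{-K}H^3\big)\lesssim2^K\Gamma_K^7.$$
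For a large enough budget constant, the attempt is accepted.

Let $K_*$ be the first attempt with $2^{K_*}\ge H$. Convexity gives $H\ge n-1$, so $2^{K_*}\le4H$. An attempt $K>K_*$ is reached with probability at most $4^{1-K}$. The algorithm thus stops almost surely, and
$$Q\lesssim\sum_{K\le K_*}2^K\Gamma_K^7+\sum_{K>K_*}2^{-K}\Gamma_K^7\lesssim H\log^7(H/\beta).$$

For random scores, let $v\ge1$ and $\gamma=n^{-2}v^{-3/2}$. Some pair has gap below $\gamma$ with probability $O(v^{-3/2})$. The sum of $|X_i-X_j|^{-2}$ over the pairs with gap at least $\gamma$ has mean $O(n^2/\gamma)=O(n^4v^{3/2})$. Markov's inequality gives
$$\mathbb P(H>vn^{4/3})\lesssim v^{-3/2}.\tag5$$
Integrating this tail gives the bound on the average cost. ∎

*Proof of Corollary 3.* Let $t=\sigma/8$ and $w=t/7$. Both curves are $(t,O(1))$-steep. Simulate each answer in Lemma 3 by the sign of an estimate of accuracy $w$. With $O(\log n)$ queries per estimate, all these answers satisfy the hypothesis of that lemma with probability $1-o(1)$. We obtain a $t$-accurate order using $O(\sigma^{-1}\log^3n)$ queries.

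By (5), $H\le Cn^{4/3}$ with probability at least $0.995$. In that case, $\min_k\Delta_k\ge H^{-3/2}\gtrsim n^{-2}$. Run `ZOOM` once, with $J=\lceil3\log_2n\rceil$ and $\Gamma\asymp\log n$. By Lemma 4, with probability $1-o(1)$ it returns the exact ranking within $O\big((1/\sigma+n^4\sigma^2)\log^3n\big)$ queries. We stop the algorithm if it exceeds this budget. ∎
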